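# Inner Product Manipulation Breaks Every Aggregation Rule: A Tight Threshold for Byzantine-tolerant SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Koyejo and Gupta showed that when nearly half of the workers are Byzantine, the expected outputs of coordinate-wise median and Krum can be made to point against the true gradient. We extend this to every non-trivial aggregation rule and every positive number of Byzantine workers. Suppose that $q$ of $m$ workers are Byzantine, the dimension is $d$, and the noise has a Gaussian component of variance $\sigma^2$ per coordinate. Then every such rule can be broken at every positive gradient norm up to $\sigma\sqrt{q\max\{q,d-1\}}/m$. For Gaussian noise we give a linear-time rule that matches this bound up to a constant factor, for any Byzantine fraction bounded away from one half. When $q=o(\min\{m,d\})$, the threshold is $(1+o(1))\sigma\sqrt{qd}/m$.

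## 1 INTRODUCTION

Distributed Stochastic Gradient Descent (SGD) relies on gradients reported by workers, some of which may be Byzantine. The usual protection is to replace the average of the reports by a robust aggregation rule.

Xie et al. (2019) observed that a small aggregation error does not ensure descent. What is needed is a non-negative inner product between the true gradient $g$ and the expected aggregate. Their Theorem 1 states that coordinate-wise median loses this property when $m=2q+1$ and $\max_j|g_j|<\sigma/\sqrt{m-q-1}$. Their Theorem 2 attacks Krum when $m=2q+3$. They close by calling for defenses that have the property.

We show that no non-trivial rule has the property for all $g$, and we determine how large $g$ must be for some rule to have it. Our contributions are:

- **An attack on every rule.** For all $d\ge1$ and $1\le q<m/2$, every non-trivial rule fails at every positive gradient norm up to $\sigma\sqrt{q\max\{q,d-1\}}/m$ (Theorem 1). The rule need not be accurate, continuous or equivariant.
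- **A matching defense.** For Gaussian noise and $q/m$ bounded away from $1/2$, the threshold is $\Theta(\sigma(q+\sqrt{qd})/m)$, with no logarithmic factor. The leading constant $1$ in Theorem 1 is optimal (Theorem 2 and Corollary 1).
- **One explicit attack for a family of rules.** Under this attack, Krum and every other rule that commutes with Euclidean isometries has exactly the same expected output as plain averaging (Theorem 3).

## 2 RELATED WORK

Krum (Blanchard et al., 2017) and many later rules guarantee a positive inner product when the ratio of noise to gradient norm is small. For example, the order-optimal robustness coefficient of Allouah et al. (2023) gives this guarantee when $\|g\|\gtrsim\sigma\sqrt{qd/m}$. El-Mhamdi et al. (2019) ask for the optimal condition of this type, and Guerraoui et al. (2021) note the absence of necessary conditions.

Baruch et al. (2019) give an attack that hides inside the variance of the honest workers. Karimireddy et al. (2021) prove an optimization error floor after $T$ rounds for all permutation-invariant algorithms. Their result uses worst-case noise and requires $q\ge4(1+\log T)$. It is not comparable to ours, which concerns the sign of an expectation and holds for Gaussian noise and $q=1$.

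The closest quantitative result is due to Iverson et al. (2026). They show that any uniformly accurate estimator of a Gaussian mean can be displaced by $\Omega(\sigma(q+\sqrt{qd})/m)$ by changing $q$ samples. They match this up to logarithms with an estimator of Chen et al. (2026). The scale of our threshold therefore appears in their work, as do block resampling and coupling arguments related to ours. Their bound concerns the length of the displacement at some mean, and it does not determine the sign of the inner product. Since we assume no accuracy, a rule may put all of its weight on rare events. We therefore need exact comparisons of measures in place of high-probability ones.

Our proofs also use Gaussian integration by parts and a single-crossing argument in the style of Karlin and Novikoff (1963). Our defense combines halfspace counts (Tukey, 1975) with the weights of the exponential mechanism (McSherry and Talwar, 2007), left unnormalized.

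## 3 PRELIMINARIES

### 3.1 STOCHASTIC GRADIENT DESCENT

We study one iteration $x\leftarrow x-\gamma\,\mathtt{Aggr}(\mathcal V\cup\mathcal U)$ of synchronous SGD, with true gradient $g=\nabla F(x)\in\mathbb R^d$. The multiset $\mathcal V$ contains the $n=m-q$ correct gradients

$$v_i=g+\sigma\xi_i+\eta_i,\qquad\sigma>0.$$

The $\xi_i$ are standard Gaussian vectors. The $\eta_i$ have a common mean-zero law that does not depend on $g$, and all these vectors are independent. We speak of *Gaussian noise* when $\eta_i=0$.

A *rule* is a Borel function of the multiset of the $m$ reports. It may depend on $m,q,d$ and on the noise law. A randomized rule is identified with its average over its own coins. So that expectations exist, we assume $\|\mathtt{Aggr}(x_1,\dots,x_m)\|\le C(1+\sum_i\|x_i\|)^p$ for some $C$ and some $p\geq1$ with $\mathbb E\|\eta_i\|^p<\infty$.

A rule is *non-trivial* if, when all $m$ workers are honest, its expected output is non-zero for at least one $g$.

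### 3.2 THREAT MODEL

**Definition 1 (Attack).** Let $1\le q<m/2$. The Byzantine workers know $g$, $\mathcal V$, the noise law and the rule. An attack is a possibly randomized choice of the multiset $\mathcal U$ of their $q$ reports.

| Notation | Description |
|---|---|
| $m,\ q,\ n$ | Numbers of all, Byzantine and correct workers |
| $\varphi$ | Standard Gaussian density on $\mathbb R^d$ |
| $\Phi$ | Standard Gaussian distribution function on $\mathbb R$ |
| $d\omega$ | Uniform probability measure on the unit sphere |
| $\chi_k$ | Norm of a standard Gaussian vector in $\mathbb R^k$ |
| $t_+,\ t_-$ | $\max\{t,0\}$ and $\max\{-t,0\}$ |

## 4 DEFENSE TECHNIQUES

### 4.1 MEDIAN AND KRUM

`Median` (Yin et al., 2018) takes the median in each coordinate. `Krum` (Blanchard et al., 2017), for $m\ge2q+3$, returns the report with the smallest sum of squared distances to its $m-q-2$ nearest neighbours. We break ties uniformly at random.

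### 4.2 HALFSPACE VOTE

We introduce the following rule to show that our attack is optimal.

**Definition 2 (Vote).** Fix $\theta>0$ and let $\lambda=1+\theta/\Phi(-\theta)$. Draw a uniform unit vector $\omega$ and return

$$\mathtt{Vote}_\theta(x_1,\dots,x_m)=\lambda^{N(\omega)-m}\,\omega,\qquad N(\omega)=\#\{i:\langle\omega,x_i\rangle>\theta\sigma\}.$$

The output has norm at most one and takes $O(md)$ operations to compute.

## 5 ATTACK TECHNIQUES

### 5.1 INNER PRODUCT MANIPULATION

Following the DSSGD-Byzantine tolerance of Xie et al. (2019), we call a rule *tolerant at $g$* if $\langle g,\mathbb E[\mathtt{Aggr}(\mathcal V\cup\mathcal U)]\rangle\ge0$ for every attack under which the expectation exists.

**Definition 3 (Threshold).** For Gaussian noise, $\tau(m,q,d)$ is the infimum of all $r>0$ such that some rule makes this inner product positive for all $\|g\|>r$ and all such attacks.

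### 5.2 ARBITRARY RULES

**Theorem 1.** *Let $\mathtt{Aggr}$ be a non-trivial rule, and let*

$$0<r\le\frac{\sigma}{m}\sqrt{q\max\{q,\,d-1\}}.$$

*Then there are a gradient $g$ with $\|g\|=r$ and an attack such that*

$$\big\langle g,\ \mathbb E[\mathtt{Aggr}(\mathcal V\cup\mathcal U)]\big\rangle<0.$$

The proof compares the attackers' situation with an auxiliary experiment in which everyone is honest. Put

$$a=\sqrt{n/m},\qquad b=\sqrt{q/m},\qquad D=\max\{d-1,1\}.$$

Fix $0<R\le ab\sqrt D$ and let $\kappa=R^2/(bd)$. Draw $G$ uniformly from the ball of radius $R$, and then draw $m$ independent points from $\mathcal N(G/\sqrt n,I)$. Call the first $n$ points $\mathcal V$ and the others $\mathcal U$. Their means are $\bar v=(G+\xi)/\sqrt n$ and $\bar u=G/\sqrt n+\zeta/\sqrt q$, where $\xi,\zeta$ are independent standard Gaussian vectors. Define

$$Z=\sqrt n\,\bar v=G+\xi,\qquad W=\sqrt{nq/m}\,(\bar v-\bar u)=b\xi-a\zeta.$$

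The $m$ points are exchangeable, so every rule $A$ satisfies

$$\mathbb E\langle W,A(\mathcal V\cup\mathcal U)\rangle=0.\tag{1}$$

The standard Gaussian vector $\xi'=a\xi+b\zeta$ is independent of $W$, and $\xi=bW+a\xi'$. Hence $(Z,W)$ has density $\varphi(w)f(z-bw)$, where $f$ is the density of $G+a\xi'$. For a unit vector $\omega$, define

$$\nu_z(\omega)=R\,\varphi(z-R\omega),\qquad \mu_z(\omega)=\kappa\,\mathbb E\big[\chi_d\,f(z-b\chi_d\,\omega)\big].$$

Given $Z=z$, the function $\nu_z$ describes the direction of a gradient drawn uniformly from a sphere, and $\mu_z$ describes the direction of $W$, weighted by its length. Recall that a function is *sublinear* if it is convex and positively homogeneous.

**Lemma 1.** *For every $z\ne0$ and every sublinear $H:\mathbb R^d\to\mathbb R$,*

$$\int H\nu_z\,d\omega\ \ge\ \int H\mu_z\,d\omega,$$

*with equality only if $H$ is linear.*

*Proof.* **Step 1: the first moments agree.** By Gaussian integration by parts, followed by the divergence theorem on the ball,

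$$
\begin{aligned}
\int\omega\,\mu_z\,d\omega&=\kappa\int w\,\varphi(w)f(z-bw)\,dw=-\kappa b\,\nabla_z\mathbb E\,\varphi(z-G)\\
&=\frac{R^2}{d}\,\mathbb E\big[\nabla_G\,\varphi(z-G)\big]=\int\omega\,\nu_z\,d\omega .
\end{aligned}\tag{2}
$$

**Step 2: the slope of $f$.** Expand $e^{\langle y,G\rangle/a^2}$ in a power series and average over the direction of $G$. With $\ell=\|y\|^2/2$, this gives $f(y)\propto e^{-\ell/a^2}\sum_{j\ge0}c_j\ell^j/j!$, where

$$c_j=\frac{M_j}{a^{4j}\prod_{i=0}^{j-1}(d+2i)},\qquad M_j=\mathbb E\big[\|G\|^{2j}e^{-\|G\|^2/(2a^2)}\big].$$

The ratio $M_{j+1}/M_j$ is the mean of $\rho^2$ under the weight $\rho^{d+2j-1}e^{-\rho^2/(2a^2)}$ on $[0,R]$. Dropping the decreasing exponential factor can only increase this mean, so $M_{j+1}/M_j\le R^2(d+2j)/(d+2j+2)$. Thus $c_{j+1}/c_j\le R^2/(a^4(d+2))$.

Let $h=-\partial_\ell\log f$. Since $a^{-2}=1+b^2/a^2$ and $R^2\le a^2b^2D$, we obtain

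$$1\ \le\ 1+\frac{b^2}{a^2}\Big(1-\frac{D}{d+2}\Big)\ \le\ h\ \le\ \frac1{a^2}.\tag{3}$$

In particular $1+b^2h\le a^{-2}$. If $d\le2$, then also $h\ge1+b^2/2$.

**Step 3: the ratio $Q=\mu_z(\omega)/\nu_z(\omega)$.** This ratio depends only on $s=\langle z,\omega\rangle$ and $L=\|z\|^2/2$. Let $\mathbb E_*$ denote the average over $\rho>0$ under the weight

$$p(\rho)=\rho^de^{-\rho^2/2}f(z-b\rho\omega),$$

with $h$ evaluated at $z-b\rho\omega$. Differentiation gives

$$\partial_s\log Q=b\,\mathbb E_*[h\rho]-R,\qquad \partial_L\log Q=1-\mathbb E_*[h].\tag{4}$$

We have $p'/p=d/\rho-(1+b^2h)\rho+bsh$ and $\int_0^\infty p'=0$. By Jensen's inequality and (3),

$$\frac d{\mathbb E_*[\rho]}\le\mathbb E_*\Big[\frac d\rho\Big]\le\frac{\mathbb E_*[\rho]+bs_-}{a^2}.$$

Hence $\mathbb E_*[\rho]\ge a\sqrt d-bs_-/2$. Since $h\ge1$ and $R\le ab\sqrt d$,

$$\partial_s\log Q\ge-b^2s_-/2.\tag{5}$$

Let $Q_0$ be the value of $Q$ at $z=0$. The function $\mu_0$ is constant on the sphere, so it equals its integral. Conditioning on $G$ gives

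$$\mu_0=\kappa\,\mathbb E\big[\|bG+a\zeta\|\,\varphi(G)\big]\le\kappa\sqrt{b^2R^2+a^2d}\ \mathbb E\,\varphi(G).$$

The variable $Y=\|G\|/R$ has density $dy^{d-1}$ on $[0,1]$. Therefore

$$\frac{\mathbb E\,\varphi(G)}{\varphi(R\omega)}=\mathbb E\,e^{R^2(1-Y^2)/2}\le\mathbb E\,Y^{-R^2}=\frac d{d-R^2}.$$

Using $R^2\le a^2b^2d$ and $1-a^2b^2=a^2+b^4$, we get

$$Q_0\le\frac{a^2\sqrt{1+b^4}}{a^2+b^4}<1.$$

The radial derivative of $\log Q$ is $\langle z,\nabla_z\log Q\rangle=s\,\partial_s\log Q+\|z\|^2\partial_L\log Q$. By (3) and (4), it is non-positive when $s=0$. When $s<0$ and $d\le2$, (3)–(5) bound it by $b^2s^2/2-b^2\|z\|^2/2\le0$. Thus

$$Q\le Q_0<1\qquad\text{if }s=0,\text{ or if }s<0\text{ and }d\le2.\tag{6}$$

This settles $d=1$. Indeed, $\nu_z-\mu_z$ takes the same value at $\omega=\pm1$ by (2), and this value is positive by (6). Also $H(1)+H(-1)\ge0$, with equality only for linear $H$. From now on, let $d\ge2$.

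**Step 4: the hemisphere facing $z$.** Put $e=z/\|z\|$ and $t=\langle\omega,e\rangle$, and regard $\mu,\nu,Q$ as functions of $t$. Averaging $H$ over the orthogonal maps that fix $e$ changes neither integral. Write $K(t,y)$ for the averaged function at $te+ye'$, where $e'\perp e$ is a unit vector. Then $K$ is sublinear and even in $y$, so it is non-decreasing in $y\ge0$.

By (5), $Q$ is non-decreasing for $t\in[0,1]$, and by (6) it is less than one at $t=0$. So there is $t_0\in(0,1]$ with $Q\le1$ on $[0,t_0]$ and $Q>1$ on $(t_0,1]$. Define

$$c=K\big(1,\sqrt{1-t_0^2}/t_0\big)\ge K(1,0),\qquad J(t)=K\big(t,\sqrt{1-t^2}\big)-ct.$$

By (2), $\int H(\nu-\mu)\,d\omega=\int J(\nu-\mu)\,d\omega$. For $t>0$, the function $J(t)/t=K(1,\sqrt{1-t^2}/t)-c$ is non-increasing and vanishes at $t_0$. Hence $J(\nu-\mu)\ge0$ for all $t>0$.

**Step 5: the opposite hemisphere.** For $u\in(0,1]$, let

$$\psi(u)=J(-u)/u=K\big(-1,\sqrt{1-u^2}/u\big)+c.$$

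This function is non-increasing, and $\psi\ge K(-1,0)+K(1,0)\ge0$. We claim that

$$\int_{t<0}J\mu\,d\omega\le Q_0\int_{t<0}J\nu\,d\omega.\tag{7}$$

For $d=2$ this follows from (6). For $d\ge3$, take $\mathbb E_*$ at $s=0$. Since $h\ge1$,

$$\nu(-u)=\nu(0)e^{-R\|z\|u},\qquad \mu(-u)\le\mu(0)\,\mathbb E_*e^{-b\rho\|z\|u}.$$

Moreover $\mu(0)\le Q_0\nu(0)$ by (6), and the density of $t$ is proportional to $(1-t^2)^{(d-3)/2}$. It therefore suffices to prove $\mathbb E_*\Psi(b\rho\|z\|)\le\Psi(R\|z\|)$, where

$$\Psi(k)=\int_0^1ue^{-ku}\,\psi(u)(1-u^2)^{(d-3)/2}\,du.$$

The factor $\psi(u)(1-u^2)^{(d-3)/2}$ is non-negative and non-increasing. So $\Psi$ is a non-negative mixture of the functions $k\mapsto\int_0^yue^{-ku}du$. The derivative of such a function with respect to $k^{-2}$ is

$$1-(1+ky+k^2y^2/2)e^{-ky},$$

which is non-negative and increasing in $k$. Hence $\Psi$ is a non-decreasing concave function of $k^{-2}$.

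At $s=0$, the identity $\int_0^\infty(p/\rho)'=0$ gives

$$(d-1)\,\mathbb E_*[\rho^{-2}]=\mathbb E_*[1+b^2h]\le a^{-2}.$$

By Jensen's inequality, $\mathbb E_*\Psi(b\rho\|z\|)\le\Psi(ab\sqrt{d-1}\,\|z\|)\le\Psi(R\|z\|)$. This proves (7).

Steps 4 and 5 together give

$$\int H(\nu-\mu)\,d\omega\ge(1-Q_0)\int_{t<0}J\nu\,d\omega\ge0.$$

If the left side is zero, then $J=0$ on $[-1,0]$. This forces $K(0,1)=0$ and $K(-1,0)+K(1,0)=0$. The seminorm $H(y)+H(-y)$ then vanishes on $e^\perp$ and at $e$, and hence everywhere. So $H$ is linear. ∎

The one-dimensional case yields a coupling that never exceeds the Byzantine budget.

**Lemma 2.** *Let $e$ be a unit vector and $0<r\le q/m$. Samples $\mathcal V$ and $\mathcal V'$ of size $n$ from $\mathcal N(re,I)$ and $\mathcal N(-re,I)$ can be coupled, as multisets, so that they always share at least $n-q$ points and $\Pr(\mathcal V'=\mathcal V\mid\mathcal V)>0$ almost surely.*

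*Proof.* Let $\delta=r/q$, and first take $d=1$. Use the auxiliary experiment with $(n+1,1)$ in place of $(m,q)$ and with $R=\sqrt n\,\delta$. This is allowed because $R\le\sqrt n/(n+1)=ab$. Lemma 1, applied to $H(y)=\pm y$ and $H(y)=|y|$, shows that for $z\ne0$,

$$\Delta(z):=\nu_z(1)-\mu_z(1)=\nu_z(-1)-\mu_z(-1)>0.$$

A Gaussian sample is determined by $z=\sqrt n\,\bar v$ and its centered part $\mathcal C=(v_i-\bar v)_i$. The centered part is independent of $\bar v$, and its law does not depend on the mean. Let $\mathcal X=\{x_1,\dots,x_{n+1}\}$ be the auxiliary sample, and let $W_i=(\bar x-x_i)/a$ be the value of $W$ when $\mathcal U=\{x_i\}$. By exchangeability, every bounded measurable symmetric function $T$ satisfies

$$R\,\mathbb E_{\pm\delta}T(\mathcal V)=\mathbb E_{\mathcal C}\!\int T(\mathcal V)\Delta(z)\,dz+\frac{2\kappa}{n+1}\,\mathbb E\sum_i(W_i)_\pm\,T(\mathcal X\setminus\{x_i\}),$$

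where $\mathbb E_{\pm\delta}$ refers to a sample with mean $\pm\delta$.

The first term is common to the two laws and has an almost everywhere positive density. On it, set $\mathcal V'=\mathcal V$. On the second term, give the pair $(\mathcal X\setminus\{x_i\},\mathcal X\setminus\{x_j\})$ the weight $(W_i)_+(W_j)_-/\sum_k(W_k)_+$. The marginals are correct because $\sum_iW_i=0$. This couples the means $\delta$ and $-\delta$ while changing at most one point.

For general $d$, use this coupling along $e$, and attach to each point an independent standard Gaussian component in $e^\perp$, the same in both samples for shared points. Then join $q$ translated copies of the coupling into a Markov chain with means $re,(r-2\delta)e,\dots,-re$. At most $q$ points change. From almost every starting state, each step has a positive probability of changing nothing. ∎

*Proof of Theorem 1.* We first reduce to Gaussian noise with $\sigma=1$. Define

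$$A(x_1,\dots,x_m)=\mathbb E_\eta\,\mathtt{Aggr}(\sigma x_1+\eta_1,\dots,\sigma x_m+\eta_m).$$

The attackers can sample the vectors $g/\sigma+\xi_i$ from their conditional law given $\mathcal V$, run an attack on $A$, multiply the resulting reports by $\sigma$, and add fresh copies of $\eta$. The expected output of $\mathtt{Aggr}$ is then that of $A$. So it suffices to attack $A$, and we write $r$ for $r/\sigma$. By non-triviality, $A$ is not zero almost everywhere.

Suppose that $A$ is tolerant at every $g$ with $\|g\|=r$. We will show:

$$\text{for almost every }\mathcal V,\text{ the map }\mathcal U\mapsto A(\mathcal V\cup\mathcal U)\text{ is constant almost everywhere.}\tag{8}$$

By (8) and symmetry, resampling any one point of a Gaussian sample almost surely leaves $A$ unchanged. Resampling the points in turn shows that $A$ equals a constant $A_0\ne0$ almost everywhere. Gaussian reports then violate tolerance at $g=-rA_0/\|A_0\|$, a contradiction. It remains to prove (8).

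**Case 1: $r\le\sqrt{q(d-1)}/m$.** Here $R=\sqrt n\,r\le ab\sqrt D$. Define

$$H_{\mathcal V}(y)=\operatorname*{ess\,sup}_{\mathcal U}\ \langle-y,A(\mathcal V\cup\mathcal U)\rangle,$$

where the essential supremum is with respect to Lebesgue measure. This function is jointly measurable, and it is sublinear in $y$ with values in $(-\infty,\infty]$. Its negative part is at most $C'\|y\|(1+\sum_i\|v_i\|)^p$, which justifies the uses of Fubini's theorem below.

The attackers may draw $k$ independent standard Gaussian candidates for $\mathcal U$ and send the most harmful one. Letting $k\to\infty$, tolerance and monotone convergence give $\mathbb E_gH_{\mathcal V}(g)\le0$ whenever $\|g\|=r$. So for almost every $\mathcal V$, the convex cone on which $H_{\mathcal V}$ is finite has full measure, and is therefore all of $\mathbb R^d$.

Describe $\mathcal V$ by $(z,\mathcal C)$ as in Lemma 2. Lemma 1 and (1) give

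$$
\begin{aligned}
0&\ge\int\mathbb E_{r\omega}H_{\mathcal V}(R\omega)\,d\omega=\mathbb E_{\mathcal C}\iint H_{\mathcal V}\,\nu_z\,d\omega\,dz\\
&\ge\mathbb E_{\mathcal C}\iint H_{\mathcal V}\,\mu_z\,d\omega\,dz=\kappa\,\mathbb E\,H_{\mathcal V}(W)\ge-\kappa\,\mathbb E\langle W,A(\mathcal V\cup\mathcal U)\rangle=0.
\end{aligned}
$$

The last two expectations refer to the auxiliary experiment. For the last inequality, note that for almost every $(\mathcal V,\mathcal U)$ the bound $H_{\mathcal V}(y)\ge\langle-y,A(\mathcal V\cup\mathcal U)\rangle$ holds for all rational $y$. By continuity it then holds for all $y$, including $y=W$.

All the inequalities are therefore equalities. By Lemma 1, $H_{\mathcal V}$ is linear for almost every $\mathcal V$. Each coordinate of $A(\mathcal V\cup\cdot)$ then has equal essential supremum and infimum, which is (8).

**Case 2: $r\le q/m$.** Fix a unit vector $e$ and use the coupling of Lemma 2. When $g=re$, the attackers see $\mathcal V$ and sample $\mathcal V'$ from its conditional law. When $g=-re$, they see $\mathcal V'$ and sample $\mathcal V$.

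If $\mathcal V\ne\mathcal V'$, they complete the correct reports to the smallest multiset containing both samples, padded with zeros to size $m$. The server then receives the same input for both gradients. If $\mathcal V=\mathcal V'$, they draw two independent standard Gaussian candidates $\mathcal U_1,\mathcal U_2$ and send the more harmful one.

The inner products for $g=re$ and $g=-re$ sum to

$$-r\,\mathbb E\Big[\mathbf 1\{\mathcal V=\mathcal V'\}\,\big|\langle e,A(\mathcal V\cup\mathcal U_1)-A(\mathcal V\cup\mathcal U_2)\rangle\big|\Big].$$

Tolerance forces this to be zero. Since $\Pr(\mathcal V'=\mathcal V\mid\mathcal V)>0$ almost surely, letting $e$ range over a basis proves (8). ∎

**Remark 1.** For general rules, the direction of $g$ cannot be prescribed, since a constant rule is tolerant on a whole halfspace. For Gaussian noise and rules that commute with orthogonal maps, the conclusion holds for every $g$ of norm $r$.

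#### 5.2.1 Toy Example

A lower bound on the variance cannot replace our noise assumption, even for `Median`. Take $d=1$, $m=3$ and $q=1$. Let the noise equal $\pm\sigma/\sqrt\beta$ with probability $\beta/2$ each, and zero otherwise, where $0<\beta<1$. Under any attack the median is at least $\min\{v_1,v_2\}$, whose mean is at least $g-\sigma\sqrt\beta$. So `Median` is tolerant for $\sigma\sqrt\beta<g<\sigma$. Theorem 1 of Xie et al. (2019), which is stated under a variance bound alone, thus needs a further hypothesis on the noise.

### 5.3 LIMITS OF THE ATTACK

**Theorem 2.** *For every $\epsilon\in(0,1)$ there is $\theta>0$, depending only on $\epsilon$, with the following property. Suppose that the noise is Gaussian, $q<(1-\epsilon)n$, and*

$$\frac{\|g\|^2}{\sigma^2}>\frac{q(d-1)}{n\big((1-\epsilon)n-q\big)}+\frac{\theta^2q^2}{n^2}.\tag{9}$$

*Then $\langle g,\mathbb E[\mathtt{Vote}_\theta(\mathcal V\cup\mathcal U)]\rangle>0$ for every attack, even one that knows $\omega$.*

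*Proof.* Mills' inequality gives $\lambda\le1+\sqrt{2\pi}(1+\theta^2)e^{\theta^2/2}$. We can therefore choose $\theta$ so large that

$$\frac2{1+\theta}+\frac{2\log\lambda}{\theta^2}\le1+\epsilon.\tag{10}$$

Scale so that $\sigma=1$. Write $g=re$ with $\|e\|=1$, and let $t=\langle\omega,e\rangle$. Let $N_0$ count the correct gradients with $\langle\omega,v_i\rangle>\theta$, so that $N_0\le N(\omega)\le N_0+q$. Given $\omega$, the count $N_0$ is binomial, and

$$\mathbb E[\lambda^{N_0}\mid\omega]=M(rt),\qquad M(y)=\Big(1+\theta\,\frac{\Phi(y-\theta)}{\Phi(-\theta)}\Big)^n.$$

The function $M$ is increasing. Integrating the density of $t$ gives $\mathbb E[t\,\mathbf 1\{t>u\}]=(1-u^2)^{(d-1)/2}\,\mathbb E\,t_+$ for $0<u<1$, and this identity also holds for $d=1$. Since $\mathbb E\,t_-=\mathbb E\,t_+$,

$$
\begin{aligned}
\lambda^m\langle e,\mathbb E\,\mathtt{Vote}_\theta\rangle&\ge\mathbb E[t_+M(rt)]-\lambda^q\,\mathbb E[t_-M(rt)]\\
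&\ge\mathbb E[t_+]\Big((1-u^2)^{(d-1)/2}M(ru)-\lambda^qM(0)\Big).
\end{aligned}\tag{11}
$$

Take $y=\theta q/n$ and $u=y/r$. By (9), $u<1$. Comparing Gaussian densities on $[\theta,\infty)$ gives $\Phi(y-\theta)/\Phi(-\theta)\ge e^{\theta y-y^2/2}$. By the weighted arithmetic-geometric mean inequality and (10),

$$
\begin{aligned}
\Gamma:=\log\frac{M(y)}{\lambda^qM(0)}&\ge\frac{n\theta}{1+\theta}\Big(\theta y-\frac{y^2}2\Big)-q\log\lambda\\
&\ge\frac{q\theta^2}2\Big(1-\epsilon-\frac qn\Big)>0.
\end{aligned}
$$

Condition (9) now implies $r^2-y^2>(d-1)y^2/(2\Gamma)$. Hence

$$-\frac{d-1}2\log(1-u^2)\le\frac{(d-1)y^2}{2(r^2-y^2)}<\Gamma,$$

and the right side of (11) is positive. ∎

**Corollary 1.** *For every $\alpha<1/2$ there is $C_\alpha$ such that, for all $d\ge1$ and $1\le q\le\alpha m$,*

$$\frac\sigma m\sqrt{q\max\{q,d-1\}}\ \le\ \tau(m,q,d)\ \le\ C_\alpha\,\frac\sigma m\sqrt{q\max\{q,d-1\}}.$$

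*If $q/m\to0$ and $q/d\to0$, then $\tau(m,q,d)=(1+o(1))\,\sigma\sqrt{qd}/m$.*

*Proof.* Honest behaviour is an attack, so any rule in Definition 3 is non-trivial. Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with $\epsilon=\frac{1-2\alpha}{2(1-\alpha)}$. Then $(1-\epsilon)n-q\ge\epsilon n$ and $n\ge m/2$.

In the limiting regime, for each fixed $\epsilon$ the right side of (9) is $\big(\frac1{1-\epsilon}+o(1)\big)qd/m^2$. Let $\epsilon\to0$. ∎

## 6 CASE STUDY

We return to the two rules studied by Xie et al. (2019). The noise is Gaussian throughout this section.

### 6.1 MEDIAN

Each coordinate of `Median` is a non-trivial one-dimensional rule that commutes with the sign flip, and the coordinates can be attacked separately. By Theorem 1 and Remark 1, `Median` fails at every $g\ne0$ with

$$\max_j|g_j|\le\sigma q/m.$$

This holds for every $q\ge1$. When $m=2q+1$, the bound tends to $\sigma/2$, whereas the earlier bound $\sigma/\sqrt q$ tends to zero.

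### 6.2 KRUM

Call a rule *equivariant* if $\mathtt{Aggr}(\{Ox_i+c\})=O\,\mathtt{Aggr}(\{x_i\})+c$ for every orthogonal matrix $O$ and vector $c$. Examples are averaging, `Krum`, and the geometric median (taking the midpoint if it is not unique). One explicit attack handles all such rules.

**Theorem 3.** *Let $g\ne0$ and $e=g/\|g\|$. Draw $\chi_{d+1}$ and standard Gaussian vectors $\zeta_1,\dots,\zeta_q$ independently, let $\bar\zeta$ be the mean of the $\zeta_j$, and send*

$$u_j=\bar v-\sigma\sqrt{\frac m{nq}}\,\chi_{d+1}\,e+\sigma(\zeta_j-\bar\zeta).$$

*Then every equivariant rule satisfies*

$$\mathbb E[\mathtt{Aggr}(\mathcal V\cup\mathcal U)]=g-\sigma\sqrt{\frac q{mn}}\ \mathbb E[\chi_{d+1}]\,e.\tag{12}$$

*In particular, the rule fails whenever $0<\|g\|\le\sigma\sqrt{qd/(mn)}$.*

*Proof.* Scale so that $\sigma=1$. Let $\mathcal X=\mathcal V\cup\mathcal U$, with mean $\bar x$. The right side of (12) equals $\mathbb E\,\bar x$, so it suffices to show that $\mathbb E\,\mathtt{Aggr}(\mathcal X-\bar x)=0$.

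The multiset $\mathcal X-\bar x$ is determined by $W=\sqrt{nq/m}\,(\bar v-\bar u)$ and the centered parts of $\mathcal V$ and $\mathcal U$. These centered parts have the same joint law under the attack as in the auxiliary experiment, and in both they are independent of $W$. Let $B(w)$ be the average of $\mathtt{Aggr}(\mathcal X-\bar x)$ over the centered parts when $W=w$. Equivariance gives $B(Ow)=OB(w)$, so $B(w)=\beta(\|w\|)\,w/\|w\|$ for a scalar function $\beta$.

In the auxiliary experiment $W$ is standard Gaussian. Applying (1) to the rule $\mathcal X\mapsto\mathtt{Aggr}(\mathcal X-\bar x)$ gives $\mathbb E[\chi_d\,\beta(\chi_d)]=0$. The density of $\chi_{d+1}$ at $\rho$ is proportional to $\rho$ times that of $\chi_d$, so $\mathbb E\,\beta(\chi_{d+1})=0$. Under the attack $W=\chi_{d+1}e$, which proves (12).

Finally, $\mathbb E\chi_{d+1}=\mathbb E\chi_d^2/\mathbb E\chi_d>\sqrt d$. ∎

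For example, take $m=25$, as in the experiments of Xie et al. (2019). A single Byzantine worker breaks `Krum` once the root-mean-square coordinate of $g$ is at most $\sigma/\sqrt{600}$.

### 6.3 DISCUSSION

The attack in Theorem 1 allows any noise in the model of Section 3.1, but the matching defense is proved only for Gaussian noise. `Vote` controls the sign of the expected inner product. Its output can be very noisy, and we claim no convergence rate for it.

Our results concern small gradients and a single iteration. They do not subsume Theorem 2 of Xie et al. (2019), which attacks `Krum` when the noise is small relative to the gradient. They also do not apply to methods that track fixed worker identities over time, such as worker momentum (Karimireddy et al., 2021).

## 7 CONCLUSION

Every non-trivial aggregation rule is vulnerable to inner product manipulation, even by one Byzantine worker. For Gaussian noise and a Byzantine fraction bounded away from one half, the gradient norm at which defense becomes possible is $\Theta(\sigma(q+\sqrt{qd})/m)$. It is asymptotic to $\sigma\sqrt{qd}/m$ when $q$ is small relative to $m$ and $d$. The exact constant in the other regimes, and the order of the threshold as $q/m\to1/2$, remain open.
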